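\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Limits of Fair Resource Allocation from Samples \\ under Lower Tail Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A fixed amount $R$ of a resource is divided among groups whose random demands have total mean $Z$. Mettanant and Fakcharoenphol showed that, under an $(\epsilon,\delta)$-lower tail inequality, dividing in proportion to the means is $\eta$-fair, where $\eta=\epsilon+\delta-\epsilon\delta$, whatever the number and sizes of the groups. We determine how far this guarantee can be improved by an allocator who also has $n$ samples of every demand. If the allocation that is actually chosen must be fair, it cannot be improved at all, for any $n$. If we ask only that each candidate's overall probability of service be nearly the same, then for $R\ge Z$ the best guarantee tends to exactly $\eta^2/(2+\eta)$ as $n$ grows. We find this limit for every $R$ and show that there is a phase transition at $R=(1-\eta)Z$. Above this point the limit is positive, at this point the best guarantee is $n^{-1/2+o(1)}$, and below it the best guarantee decays exponentially in $n$. We determine the exponent up to an absolute constant factor for $\delta\le1/2$, and to first order as $\delta\to0$.
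\end{abstract}

\section{Introduction}

Doctors, generators and relief supplies often have to be assigned to communities before anyone knows how many people will need them. Elzayn {\em et al.}~\cite{Elzayn} formulated a fairness requirement for such problems: a person in need should have about the same chance of being served in every group. They studied how to learn a fair allocation from censored observations. Their algorithm works for parametric demands, and they showed that arbitrary demands force a learner to explore by brute force. Donahue and Kleinberg~\cite{DK} took the distributions to be known. Exactly fair fractional allocations then exist, and the question is how much utilization they cost.

Mettanant and Fakcharoenphol~\cite{MF} showed that much less knowledge can suffice. Suppose that each demand exceeds $1-\epsilon$ times its mean with probability at least $1-\delta$. Then the {\em mean-weighted allocation}, which divides the resource in proportion to the mean demands, has nearly maximum utilization, and the chances of service in any two groups differ by at most
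\[
\eta=\epsilon+\delta-\epsilon\delta .
\]
Nothing is assumed about the upper tails, and the bound does not depend on the number of groups or on their sizes.

This paper asks how far a guarantee of this kind can be improved. The allocator still knows the means exactly, and in addition sees $n$ independent samples of every demand. Let $R$ be the amount of resource and $Z$ the total mean demand. We first show that, for every $n$ and $R/Z$, no rule can output an allocation with a better worst-case fairness gap than the mean-weighted one, even with a small constant probability of success.

The picture changes if a candidate's chance of service is computed over all the randomness, including the samples and any lottery that the allocator runs. Let $\Phi_n$ be the smallest gap between these chances that can be guaranteed for all numbers and sizes of groups. Our main result is that
\[
\lim_{n\to\infty}\Phi_n=\frac{\eta\,(\bar r-1+\eta)^+}{2\bar r+\eta},
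\qquad\text{where }\bar r=\min(R/Z,1).
\]
Thus for $R\ge Z$ the bound $\eta$ can be lowered to $\eta^2/(2+\eta)$ and no further. For example, a gap of $10\%$ becomes a gap of $0.48\%$. Both samples and lotteries are needed for this quadratic improvement, and the loss in the utilization guarantee of~\cite{MF} vanishes as $n$ grows.

The limit is zero exactly when $R\le(1-\eta)Z$. At the threshold, $\Phi_n=n^{-1/2+o(1)}$. Below it, $\Phi_n$ is exponentially small, although the chances of service can be estimated only to accuracy of order $n^{-1/2}$. For small $\delta$, each additional sample multiplies the optimal gap, in the long run, by $\Theta(\delta^{\,1-R/((1-\epsilon)Z)})$. This rate is attained by a simple iteration of the mean-weighted allocation in which groups carry over their unused units. The iteration needs only censored observations and meets the utilization guarantee of~\cite{MF} in every round.

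Several of our tools come from other settings. Hiding part of a mean in a rare event goes back to Bahadur and Savage~\cite{BS}, and the lower bound of~\cite{Elzayn} also uses distributions that differ only in their upper tails. That bound is caused by censoring, whereas ours hold with uncensored samples and known means. The distinction between ex-ante and realized fairness is standard in fair division~\cite{FSV} and in rationing~\cite{MNR}. Our exponential regime is related to Bernoulli factories, where Nacu and Peres~\cite{NP} obtain exponentially accurate approximations by polynomials with bounded Bernstein coefficients. We bound such approximations by complex analysis, as is done in population recovery~\cite{MS,PSW}. Keeping track of service debts is a known way to meet long-run service targets~\cite{HBK,ZZCT}; here we control the bias of a single round, in which the allocation is made before the demand is seen. To our knowledge, neither the limit above nor the phase transition has been obtained before.

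Section~\ref{sect:def} gives the definitions and reviews the results of~\cite{MF}. Section~\ref{sect:examples} explains the two main ideas through examples. Section~\ref{sect:general} proves the optimality of the mean-weighted allocation and finds the limit of $\Phi_n$. Section~\ref{sect:scarce} finds the rates of decay when the resource is scarce.

\section{Problem definitions and review of Mettanant and Fakcharoenphol's results}
\label{sect:def}

We use the fractional model of~\cite{DK,MF}. The demands $C_1,\dots,C_K$ of $K\ge2$ groups are independent and nonnegative, with means $\mu_i\in(0,\infty)$, and $Z=\sum_i\mu_i$. An allocation gives $v_i\ge0$ units to group $i$. As in those papers, the whole resource must be handed out, so $\sum_iv_i=R>0$. Our lower bounds use this requirement.

We normalize by the means and write
\[
w_i=\mu_i/Z,\qquad X_i=C_i/\mu_i,\qquad x_i=v_i/\mu_i,\qquad r=R/Z,\qquad \bar r=\min(r,1).
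\]
We call $w_i$ the {\em weight} and $x_i$ the {\em share} of group $i$. An allocation is then a vector $\xx\ge0$ with $\sum_iw_ix_i=r$. The {\em availability} in group $i$, which is the probability that a candidate of that group is served~\cite{DK}, is
\[
q_i(x_i)=\E[\min(X_i,x_i)].
\]
The {\em utilization} of $\xx$ is $\sum_i\mu_iq_i(x_i)$, and its {\em gap} is $Q(\xx)=\max_{i,j}|q_i(x_i)-q_j(x_j)|$. The allocation is $\alpha$-fair if $Q(\xx)\le\alpha$.

Fix $0<\epsilon,\delta<1$ and put
\[
a=1-\epsilon,\qquad p=1-\delta,\qquad \eta=1-ap .
\]
The demands are {\em admissible} if they satisfy the $(\epsilon,\delta)$-lower deviation inequality of~\cite{MF}, that is, $\Pr[X_i\le a]\le\delta$ for every $i$. In that case
\begin{equation}
p\min(x,a)\le q_i(x)\le\min(x,1)\qquad\text{for all }x\ge0 .
\label{eq:envelope}
\end{equation}
The mean-weighted allocation has $x_i=r$ for all $i$. Its analysis in~\cite{MF} amounts to the following consequence of~\eqref{eq:envelope}.

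\begin{theorem}[Section 4 of~\cite{MF}]
For admissible demands, the mean-weighted allocation has gap at most $Q_0$ and utilization at least $U_0$, where
\[
Q_0=\bar r-p\min(r,a),\qquad U_0=p\min(r,a)Z .
\]
Here $Q_0\le\eta$ always, $Q_0=\eta$ when $r\ge1$, and $Q_0=\delta r$ when $r\le a$.
\label{thm:MF}
\end{theorem}

An {\em $n$-sample rule} knows $\epsilon,\delta,R$ and the means. It sees $n$ independent copies of $(X_1,\dots,X_K)$, may toss coins, and outputs an allocation $\xx$, which then serves a fresh copy of the demands. The overall probability that a candidate of group $i$ is served, and the {\em ex-ante gap} of the rule, are
\[
\bar q_i=\E[q_i(x_i)],\qquad \bar Q=\max_{i,j}|\bar q_i-\bar q_j|,
\]
where the expectation is over the samples and the coins. For the mean-weighted allocation, $\bar Q=Q$. For fixed $\epsilon,\delta$ and $r$, define
\[
\Phi_n=\sup_{K,\ \mu_1,\dots,\mu_K}\ \ \inf_{n\text{-sample rules}}\ \ \sup_{\text{admissible demands with these means}}\bar Q .
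\]
Theorem~\ref{thm:MF} gives $\Phi_n\le Q_0$. We assume $n\ge1$ unless stated otherwise.

\section{Illustrative examples}
\label{sect:examples}

Our first example shows that one sample can help a great deal. Run the mean-weighted allocation on the sample $(X_1',\dots,X_K')$. Let each group keep the units it did not use, and divide the rest of the resource in proportion to the means. With $\ell_i=(r-X_i')^+$ and $\bar\ell=\sum_jw_j\ell_j$, the new shares are $x_i=\ell_i+r-\bar\ell$.

\begin{lemma}
If $r\le a/2$, this rule has $\bar Q\le2\delta^2r$.
\label{lemma:one}
\end{lemma}
\begin{proof}
All shares lie in $[0,2r]\subseteq[0,a]$. On this interval the function $I_i(x)=\E[(x-X_i)^+]=x-q_i(x)$ is nondecreasing and $\delta$-Lipschitz. Since $\E[\ell_i]=I_i(r)\le\delta r$,
\[
\bar q_i=r-\E[\bar\ell]-\E[I_i(x_i)-I_i(r)].
\]
The first two terms do not depend on $i$. The quantity $I_i(x_i)-I_i(r)$ lies between $-\delta\bar\ell$ and $\delta\ell_i$, so its expectation has absolute value at most $\delta^2r$.
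\end{proof}

Our second example is the family used in all the lower bounds. For $b\in(a,1)$, $z\in[p,1]$ and $H\ge1$, let
\[
X^{z,H}=bB+HJ,
\]
where $B$ and $J$ are independent Bernoulli variables with means $z$ and $(1-bz)/H$. This demand has mean $1$ and is admissible. We call the event $J=1$ a {\em spike}. The availability satisfies
\begin{equation}
z\min(x,b)+(1-bz)\,\one[x\ge2H]\ \le\ q(x)\ \le\ z\min(x,b)+x/H ,
\label{eq:spike}
\end{equation}
because $bB\le X^{z,H}\le 2H$ and a spike has probability at most $1/H$. When $H$ is much larger than $n$, the samples are unlikely to contain a spike. The allocator can tell that part of the mean is missing from the data, but not how large a share would serve it.

To see what this does, let $r=1$, $z=p$ and $b\approx a$, and pair a very small group of this kind with a large group of constant demand. If the small group gets a moderate share, its availability is at most about $1-\eta$, while that of the large group is about $1$. The only way to lower the latter is to flood the small group with resource. Its availability may then be anywhere between $1-\eta$ and $1$, depending on $H$. Flooding with probability $\omega$ lowers the availability of the large group by at most $\omega$, and creates an uncertainty of $\omega\eta$ in the small group. The best one can do is to place the large group in the middle of this uncertainty, which requires $1-\omega\le1-\eta+\omega\eta/2$. The resulting gap $\omega\eta/2$ is $\eta^2/(2+\eta)$. In the next section we make this reasoning precise and show that no instance is worse.

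\section{Fairness analysis for a general amount of resource}
\label{sect:general}

\subsection{Fairness of the realized allocation}

We begin with the gap $Q$ of the allocation that a rule actually outputs.

\begin{theorem}
For all $\epsilon,\delta,r,n$ and every $\gamma\in(0,1)$, there are $K$ and $\mu_1,\dots,\mu_K$ with the following property. For every $n$-sample rule there are admissible demands with these means for which
\[
\Pr[\,Q(\xx)\ge Q_0-\gamma\,]\ge1-\gamma .
\]
\label{thm:realized}
\end{theorem}
\begin{proof}
Let $\xi=\gamma/4$, and fix $b\in(a,1)$ with $b\le a+\xi$. For an integer $k$ chosen below, put
\[
H=kn/\xi,\qquad w=\xi/(2H),\qquad H'=\max\{H,\ rk/(w\xi)\}.
\]
There is one large group, with weight $1-w$ and $X\equiv1$, and there are $k$ small groups of weight $w/k$. Independently, each small group has demand $X^{1,H}$ with probability $1/2$, demand $X^{p,H}$ with probability $1/2-\xi$, and demand $X^{p,H'}$ with probability $\xi$. Call the first type {\em high} and the last type {\em low}. No share exceeds $rk/w$, so by~\eqref{eq:spike} a low group with share $x$ has availability at most $p\min(x,b)+\xi$.

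Run the rule on the samples with all spikes removed. This changes its output with probability at most $kn/H=\xi$. Call a small group {\em ambiguous} if all its modified samples equal $b$, and let $A$ be the number of ambiguous groups. Condition on the modified samples and on the coins. The output is now fixed and the types are still independent. By Bayes' rule, every small group is low with probability at most $2\xi$. An ambiguous group is high with probability at least $1/2$ and low with probability at least $\xi p^n$.

Let $m$ be a median share of the ambiguous groups, and let $t=\min(m,b)$. Except with conditional probability at most $2^{-A/2}+(1-\xi p^n)^{A/2}$, some high group has share at least $m$ and some low group has share at most $m$. Each small group is ambiguous with probability at least $1/2$, so we can choose $k$, independently of the rule, to make the expectation of this error bound at most $\xi$. The high group then has availability at least $t$, and the low group has availability at most $pt+\xi$.

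If every small group has share less than $2H$, the large group has share at least $r-2wH$ and availability at least $\bar r-\xi$. Otherwise, consider the first small group with share at least $2H$. Its availability is $1$ unless it is low, which has conditional probability at most $2\xi$. Altogether, with probability at least $1-4\xi$,
\[
Q(\xx)\ge\max(t,\bar r)-pt-2\xi\ge\bar r-p\min(r,b)-2\xi\ge Q_0-3\xi .
\]
The second inequality holds because $\max(t,\bar r)-pt$ is minimized over $[0,b]$ at $t=\min(r,b)$. By averaging, the same probability bound holds for some fixed assignment of types.
\end{proof}

Lotteries without samples do not help much either. Take $n=0$, $r\ge1$ and two groups of equal weight. Give one group constant demand and the other $X^{p,H}$, in both possible orders, and let $H\to\infty$ and $b\downarrow a$. In the limit the two ex-ante gaps sum to at least $\sum_i\E[\min(x_i,1)-p\min(x_i,a)]$. One of the shares is always at least $1$, so this sum is at least $\eta$, and $\Phi_0\ge\eta/2$.

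\subsection{Ex-ante fairness}

Let
\[
\varphi=\frac{\eta\,(\bar r-1+\eta)^+}{2\bar r+\eta}.
\]

\subsubsection{The lower bound}

A {\em coin polynomial of order $n$} is a function $P(z)=\E[f(B_1,\dots,B_n)]$, where $f:\{0,1\}^n\to[0,1]$ and the $B_j$ are independent Bernoulli variables with mean $z$. For fixed $n$ these polynomials form a compact set. All our remaining lower bounds come from the next lemma.

\begin{lemma}
Consider two groups with weights $w\le1/2$ and $1-w$. If an $n$-sample rule has $\bar Q\le\alpha$ for all admissible demands, then some coin polynomial $P$ of order $n$ satisfies
\[
(1-az)\,|\bar r-azP(z)|\le(2\bar r+1-az)\,\alpha+4\sqrt{nw}\qquad\text{for all }z\in[p,1].
\]
In particular, $\alpha\ge\varphi-4\sqrt{nw}$.
\label{lemma:key}
\end{lemma}
\begin{proof}
Let $X_2\equiv1$, fix $b\in(a,1)$, and put $H=\sqrt{n/w}$. Give the rule the samples $bB_1,\dots,bB_n$ for group 1, where the $B_j$ have mean $z\in[p,1]$. In terms of its output, define
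\[
P(z)=\E[\min(x_1,b)]/b,\qquad \Pi(z)=\Pr[x_1\ge2H],\qquad V(z)=\E[\min(x_2,1)].
\]
Then $P$ is a coin polynomial of order $n$.

First apply the guarantee to $X_1=X^{z,H'}$ and let $H'\to\infty$. The probability of seeing a spike tends to $0$, and $x_1\le r/w$, so~\eqref{eq:spike} gives
\begin{equation}
|bzP(z)-V(z)|\le\alpha .
\label{eq:far}
\end{equation}
Next apply it to $X_1=X^{z,H}$. A spike is seen with probability at most $n/H$, and $q_1(x_1)-q_2(x_2)\in[-1,1]$. Hence~\eqref{eq:spike} gives $bzP(z)+(1-bz)\Pi(z)-V(z)\le\alpha+2n/H$. Together with~\eqref{eq:far},
\begin{equation}
(1-bz)\,\Pi(z)\le2\alpha+2n/H .
\label{eq:near}
\end{equation}
Finally, $x_2=(r-wx_1)/(1-w)$. Thus $\min(x_2,1)\le\bar r+2w$ always, and $\min(x_2,1)\ge\bar r-2wH$ whenever $x_1<2H$. It follows that
\begin{equation}
|\bar r-V(z)|\le\bar r\,\Pi(z)+2wH .
\label{eq:budget}
\end{equation}
Add~\eqref{eq:far} and~\eqref{eq:budget}, multiply by $1-bz$, and use~\eqref{eq:near}. This gives
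\[
(1-bz)\,|\bar r-bzP(z)|\le(2\bar r+1-bz)\,\alpha+2n/H+2wH .
\]
The last two terms sum to $4\sqrt{nw}$. Now let $b\downarrow a$ along a sequence on which $P$ converges.

For the last claim we may assume $\varphi>0$, so that $2\bar r+\eta>1$. Taking $z=p$ and using $P(p)\le1$ gives $\eta(\bar r-1+\eta)\le(2\bar r+\eta)\alpha+4\sqrt{nw}$, and the claim follows.
\end{proof}

\subsubsection{A matching lottery}

Let $M=\max(r,1)$. Our rule estimates each $q_i$ on $[0,M]$ and assumes nothing about larger shares. Given an estimate $g_i$ on $[0,M]$, define its two extreme extensions by $g_i^-=g_i^+=g_i$ on $[0,M]$, and
\[
g_i^-(x)=g_i(M),\qquad g_i^+(x)=1\qquad\text{for }x>M .
\]

\begin{lemma}
Let $g_1,\dots,g_K$ be continuous nondecreasing functions on $[0,M]$ that satisfy the bounds~\eqref{eq:envelope}. There is a lottery over at most three allocations such that, for all $i\ne j$,
\[
\E[g_i^+(x_i)]-\E[g_j^-(x_j)]\le\varphi
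\qquad\text{and}\qquad
\E[g_j^-(x_j)]\ge p\min(r,a).
\]
\label{lemma:lottery}
\end{lemma}
\begin{proof}
Let $h_i=g_i(M)$, and number the groups so that $1-\eta\le h_1\le h_2\le\dots\le h_K$. Consider
\[
S=\bigl\{(t,\xx)\in[0,h_1+\varphi]\times[0,M]^K:\ g_i(x_i)=\min(t,h_i)\text{ for all }i\bigr\}.
\]
This set is compact and its section at each $t$ is a nonempty box, so it is connected. It contains $(0,\mathbf 0)$.

{\em Case 1: some $(t,\xx)\in S$ has $\sum_iw_ix_i=r$.} Output $\xx$. If $t\le h_1$, every $g_i(x_i)$ equals $t$, and $t\ge p\min(r,a)$ because some share is at least $r$. If $t>h_1$, every $g_i(x_i)$ lies in $[h_1,h_1+\varphi]$, and $h_1\ge pa$. Both claims follow.

{\em Case 2: there is no such point.} By connectedness, $\sum_iw_ix_i<r$ throughout $S$. Let $t_i=\min(h_1+\varphi,h_i)$, and let $y_i$ be the largest point of $[0,M]$ with $g_i(y_i)=t_i$. Then $\sum_iw_iy_i<r$. Since $y_i\ge t_i\ge1-\eta$, we have $r>1-\eta$. Put $\omega=2\varphi/\eta$. The definition of $\varphi$ gives $0<\omega<1$ and
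\begin{equation}
(1-\omega)\bar r=1-\eta+\varphi\le h_1+\varphi .
\label{eq:balance}
\end{equation}

Choose $\lambda\in[0,r]$ so that $x_i^0=\max(y_i,\lambda)$ defines an allocation. We now find $y_i'\in[0,y_i]$ with
\begin{equation}
(1-\omega)\,g_i(x_i^0)+\omega\,g_i(y_i')=t_i .
\label{eq:target}
\end{equation}
If $g_i(x_i^0)=t_i$, take $y_i'=y_i$. Otherwise $x_i^0=\lambda$ and $t_i<g_i(x_i^0)\le\min(\bar r,h_i)$, which forces $t_i=h_1+\varphi$. The left side of~\eqref{eq:target} is then at most $t_i$ at $y_i'=0$, by~\eqref{eq:balance}, and at least $t_i$ at $y_i'=y_i$. A solution exists by continuity. Note that if $t_i=h_i$, then $x_i^0=y_i'=y_i=M$.

For $k=1,2$, let $\xx^k$ be the allocation obtained from $\yy'$ by giving all the remaining resource to group $k$. Let $\sigma=t_2-h_1\in[0,\varphi]$. The lottery chooses $\xx^0,\xx^1,\xx^2$ with probabilities
\[
1-\omega,\qquad \omega_1=(\varphi+\sigma)/\eta,\qquad \omega_2=(\varphi-\sigma)/\eta ,
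\]
where $\omega_1+\omega_2=\omega$.

Group 1 has $t_1=h_1$, so its share is $M$ except in $\xx^1$, where it is larger. Hence $\E[g_1^-(x_1)]=h_1$ and $\E[g_1^+(x_1)]\le h_1+\omega_1\eta=h_1+\sigma+\varphi$. If $\omega_2>0$, then $t_2=h_2=h_1+\sigma$, and in the same way $\E[g_2^-(x_2)]=h_1+\sigma$ and $\E[g_2^+(x_2)]\le h_1+\sigma+\omega_2\eta=h_1+\varphi$. For every other group, including group 2 when $\omega_2=0$, both expectations equal $t_i$ by~\eqref{eq:target}, and $t_2\le t_i\le h_1+\varphi$.

So both expectations lie in $[h_1,h_1+\sigma+\varphi]$ for group 1, and in $[h_1+\sigma,h_1+\varphi]$ for all other groups. Values belonging to different groups therefore differ by at most $\varphi$, and all values are at least $h_1\ge pa$.
\end{proof}

\subsection{The exact limit}

The two lemmas give our main theorem.

\begin{theorem}
For all $\epsilon,\delta,r$ and $n\ge1$, with $M=\max(r,1)$,
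\[
\frac{\eta\,(\bar r-1+\eta)^+}{2\bar r+\eta}\ \le\ \Phi_n\ \le\ \frac{\eta\,(\bar r-1+\eta)^+}{2\bar r+\eta}+2\sqrt{M/n}.
\]
In particular, $\Phi_n\to\eta^2/(2+\eta)$ whenever $R\ge Z$. The lower bound needs only two groups. The upper bound is attained by a rule with expected utilization at least $U_0-Z\sqrt{M/n}$.
\label{thm:limit}
\end{theorem}
\begin{proof}
For the lower bound, let $w\to0$ in Lemma~\ref{lemma:key}.

For the upper bound, let $g_i(x)$ be the sample average of $\min(X_i,x)$, moved to the nearest point of the interval in~\eqref{eq:envelope}. These functions satisfy the hypotheses of Lemma~\ref{lemma:lottery}, and the rule plays the resulting lottery. Let $S_i(t)=\Pr[X_i>t]$, let $\hat S_i$ be its empirical version, and let $e_i=\max_{[0,M]}|g_i-q_i|$. Since $q_i(x)=\int_0^xS_i$ and $\int_0^\infty S_i=1$, the Cauchy--Schwarz inequality gives
\[
\E[e_i]\le\int_0^M\E|\hat S_i(t)-S_i(t)|\,dt\le\int_0^M\sqrt{S_i(t)/n}\,dt\le\sqrt{M/n}.
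\]
As $q_i$ is nondecreasing and at most $1$, we have $g_i^--e_i\le q_i\le g_i^++e_i$ on $[0,\infty)$. Apply Lemma~\ref{lemma:lottery} conditionally on the samples and take expectations. For $i\ne j$ we obtain $\bar q_i-\bar q_j\le\varphi+2\sqrt{M/n}$ and $\bar q_j\ge p\min(r,a)-\sqrt{M/n}$.
\end{proof}

Like Theorem~\ref{thm:MF}, this result concerns guarantees that are uniform in the sizes of the groups. For fixed sizes the gap does tend to $0$. Indeed, run the same rule with $M=\max(1,R/\mu_{\min})$ and with $\varphi$ replaced by $0$. Case 2 cannot occur, since it would have $w_1y_1=w_1M\ge r$, so $\bar Q\le2\sqrt{M/n}$. Together with Lemma~\ref{lemma:key}, this shows that for two groups and fixed $\epsilon,\delta$ and $r>1-\eta$, the number of samples needed to reach $\varphi/2$ is $\Theta(Z/\mu_{\min})$ as $Z/\mu_{\min}\to\infty$.

\section{Results for a scarce resource}
\label{sect:scarce}

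Now let $r\le1-\eta$, so that $\Phi_n\to0$. Put
\[
s=r/a\le p,\qquad u=1-s\ge\delta,\qquad D=u\ln\frac u\delta+s\ln\frac sp .
\]
Thus $D$ is the relative entropy between Bernoulli distributions with means $u$ and $\delta$. Until Section~\ref{sect:critical} we assume $r<1-\eta$, so that $u>\delta$ and $0<D\le\ln(1/\delta)$.

\subsection{The carry-over rule}

We iterate the rule of Lemma~\ref{lemma:one}, with one change. No group receives a share above $a$, and any excess is recorded as a debt to that group.

Measure shares in units of $a$, and let $Y_i=\min(X_i/a,1)$. Then $\Pr[Y_i<1]\le\delta$, and $q_i(ay)=a\,\E[\min(Y_i,y)]$ for $y\in[0,1]$. Split the samples into $k=\lfloor n/m\rfloor$ batches of size $m$. Let $\ell_i^t(y)$ be the average of $(y-Y_i)^+$ over batch $t$, and let $\beta_i^t$ be the fraction of that batch with $Y_i<1$. On $[0,1]$ the function $\ell_i^t$ is nondecreasing and $\beta_i^t$-Lipschitz, and $\ell_i^t(0)=0$.

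The rule maintains a vector of claims, starting from $\cv^0=\mathbf 0$. Given $\cv^t$, let $\lambda^t$ be the unique solution of $\sum_iw_i\min(c_i^t+\lambda^t,1)=s$, and set
\[
y_i^t=\min(c_i^t+\lambda^t,1),\qquad
d_i^t=(c_i^t+\lambda^t-1)^+,\qquad
c_i^{t+1}=d_i^t+\ell_i^{t+1}(y_i^t).
\]
The output is $\xx=a\yy^k$. Note that $a\yy^0$ is the mean-weighted allocation. If $a\yy^t$ is deployed during batch $t+1$, the update needs only the number of units that each group uses.

For $j\ge1$, let $A_i^{t,j}$ be the event that $\beta_i^{t-j+1}+\dots+\beta_i^t>ju$. The Chernoff--Hoeffding bound~\cite{Hoeffding} gives
\begin{equation}
\Pr[A_i^{t,j}]\le e^{-jmD}.
\label{eq:chernoff}
\end{equation}

\begin{lemma}
For every $t$, the vector $a\yy^t$ is an allocation with utilization at least $U_0=(1-\delta)R$. If $d_i^t>0$, then $A_i^{t,j}$ occurs for some $1\le j\le t$. When $m=1$, the same conclusion holds if $c_i^t>0$.
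\label{lemma:queue}
\end{lemma}
\begin{proof}
We show by induction that $0\le\lambda^t\le s$, starting from $\lambda^0=s$. The upper bound holds because $\cv^t\ge0$. For the lower bound, $c_i^t\le d_i^{t-1}+y_i^{t-1}=c_i^{t-1}+\lambda^{t-1}$, so $\min(c_i^t,1)\le y_i^{t-1}$ and $\sum_iw_i\min(c_i^t,1)\le s$. Thus $\yy^t\in[0,1]^K$, and~\eqref{eq:envelope} gives the utilization bound.

Since $c_i^t\le d_i^{t-1}+\beta_i^t$ and $\lambda^t\le1-u$,
\[
d_i^t\le(d_i^{t-1}+\beta_i^t-u)^+ .
\]
Summing back to the last time the debt was zero proves the second claim. When $m=1$, the claims satisfy the same recursion. Indeed, if $\beta_i^t=0$ then $c_i^t=d_i^{t-1}\le(c_i^{t-1}-u)^+$, and if $\beta_i^t=1$ then $c_i^t\le c_i^{t-1}+\lambda^{t-1}\le c_i^{t-1}+1-u$.
\end{proof}

To bound the gap we use a standard coupling for iterated random functions~\cite{DF}. Start a second run from zero claims at time $-1$. It uses an additional independent batch numbered $0$, and then the same batches as the first run. Lemma~\ref{lemma:queue} holds for this run with $j\le t+1$. Write $\Delta$ for the difference between the two runs. Let $f_i^t=|\Delta c_i^t|$ for $t\ge0$, and set $f_i^{-1}=1$. The vector $\ff^{t-j}$ is independent of $A_i^{t,j}$. Finally, define the positive linear map
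\[
(T\ff)_i=f_i+\frac1u\sum_jw_jf_j .
\]

\begin{lemma}
The carry-over rule has $\bar Q\le2\max_i\E[f_i^k]$. Moreover, for $t\ge0$, the coordinatewise bounds
\[
\ff^t\le T\ff^{t-1},\qquad |\Delta\yy^t|\le T\ff^t,\qquad|\Delta\mathbf d^t|\le T\ff^t
\]
hold, and $\sum_iw_i(\Delta y_i^t)^2\le\sum_iw_i(f_i^t)^2$.
\label{lemma:coupling}
\end{lemma}
\begin{proof}
Continue the first run for one more batch. Then $c_i^{k+1}=c_i^k+\lambda^k-\bigl(y_i^k-\ell_i^{k+1}(y_i^k)\bigr)$, and the term in parentheses has expectation $\bar q_i/a$. Also, $\cv^{k+1}$ has the same distribution as the claims of the second run at time $k$. Hence $|\bar q_i/a-\E[\lambda^k]|\le\E[f_i^k]$ for every $i$, which proves the first claim.

Fix $t$ and consider the run with the larger value of $\lambda^t$. In that run the groups with $y_i^t=1$ have total weight at most $s$, so the others have total weight at least $u$. Lowering $\lambda^t$ to the value in the other run therefore lowers $\sum_iw_i\min(c_i^t+\lambda^t,1)$ by at least $u|\Delta\lambda^t|$. Replacing the claims by those of the other run restores this sum, and changes it by at most $\sum_iw_if_i^t$. Hence $|\Delta(c_i^t+\lambda^t)|\le(T\ff^t)_i$. Each of $y_i^t$, $d_i^t$ and $c_i^{t+1}$ is a $1$-Lipschitz function of $c_i^t+\lambda^t$, and the function is the same in both runs. This gives the coordinatewise bounds, apart from $\ff^0\le T\ff^{-1}$, which holds because $f_i^0\le s$.

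Since $\min(\cdot,1)$ is nondecreasing and $1$-Lipschitz, $(\Delta y_i^t)^2\le\Delta y_i^t\,(\Delta c_i^t+\Delta\lambda^t)$. Sum with weights $w_i$, use $\sum_iw_i\Delta y_i^t=0$, and apply the Cauchy--Schwarz inequality to get the last claim.
\end{proof}

We derive two bounds. The first is strong when $\delta$ is small. The second is useful all the way up to the threshold.

\begin{lemma}
With $m=1$, the carry-over rule has $\bar Q\le2\,(4e^{-D}/u)^{n+1}$.
\label{lemma:upper1}
\end{lemma}
\begin{proof}
If $f_i^t>0$, then $c_i^t>0$ in one of the runs. By Lemmas~\ref{lemma:queue} and~\ref{lemma:coupling},
\[
f_i^t\le\sum_{j=1}^{t+1}\one[A_i^{t,j}]\,(T^j\ff^{t-j})_i .
\]
Let $E_t=\max_i\E[f_i^t]$ and $\theta=2e^{-D}/u$. Since $1+1/u\le2/u$, independence and~\eqref{eq:chernoff} give $E_t\le\sum_{j=1}^{t+1}\theta^jE_{t-j}$. As $E_{-1}=1$, induction gives $E_t\le(2\theta)^{t+1}$. Now apply Lemma~\ref{lemma:coupling} with $k=n$.
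\end{proof}

\begin{lemma}
With $m=\bigl\lceil\bigl(5\ln(1/\delta)+2\ln(144/p)\bigr)/D\bigr\rceil$, the carry-over rule has
\[
\bar Q\le\frac{32}{p\,\delta^{3/2}}\,e^{-\chi nD},
\qquad\text{where }\ \chi=\frac{\ln(1/\delta)}{24\ln(1/\delta)+8\ln(144/p)} .
\]
If $\delta\le1/2$, then $\chi\ge1/90$.
\label{lemma:upper2}
\end{lemma}
\begin{proof}
Let $\rho=\delta^{1/4}$, $\nu=\rho-\rho^2$ and $\kappa=\delta\nu/2$. Since $1-\rho\ge(1-\rho^4)/4$, we have $\nu\ge\rho p/4$. Fix a group $h$. For a random vector $\ff$ define the norms
\[
\|\ff\|=\Bigl(\E\sum_iw_if_i^2\Bigr)^{1/2},\qquad \mathcal N(\ff)=\|\ff\|+\kappa\,\bigl(\E[f_h^2]\bigr)^{1/2}.
\]
The $L^2$ norm of $\frac1u\sum_jw_jf_j$ is at most $\|\ff\|/\delta$. Together with Lemma~\ref{lemma:coupling}, this gives
\[
\mathcal N(T\ff)\le\frac3\delta\,\mathcal N(\ff),
\qquad
\mathcal N(\Delta\yy^t)\le\mathcal N(\ff^t)+\frac\kappa\delta\|\ff^t\|\le\Bigl(1+\frac\nu2\Bigr)\mathcal N(\ff^t).
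\]
By the update rule and Lemmas~\ref{lemma:queue} and~\ref{lemma:coupling}, for $t\ge0$,
\[
f_i^{t+1}\le\beta_i^{t+1}|\Delta y_i^t|+|\Delta d_i^t|
\le\beta_i^{t+1}|\Delta y_i^t|+\sum_{j=1}^{t+1}\one[A_i^{t,j}]\,(T^{j+1}\ff^{t-j})_i .
\]
In each product the two factors are independent, and $\E[(\beta_i^{t+1})^2]\le\E[\beta_i^{t+1}]\le\delta=\rho^4$. So $E_t=\mathcal N(\ff^t)$ satisfies
\[
E_{t+1}\le\rho^2\Bigl(1+\frac\nu2\Bigr)E_t+\sum_{j=1}^{t+1}e^{-jmD/2}\Bigl(\frac3\delta\Bigr)^{j+1}E_{t-j}.
\]
We claim that $E_t\le2\rho^t$. This is clear for $t=-1$ and $t=0$. The choice of $m$ gives $e^{-mD/2}\le\delta^{5/2}p/144$, so $\theta=3e^{-mD/2}/(\delta\rho)$ is at most $\delta\rho p/48\le\delta\nu/12$. By induction,
\[
E_{t+1}\le2\rho^t\Bigl(\rho^2+\frac\nu2+\frac3\delta\sum_{j\ge1}\theta^j\Bigr)
\le2\rho^t\Bigl(\rho^2+\frac\nu2+\frac{6\theta}\delta\Bigr)\le2\rho^{t+1}.
\]
Thus $\E[f_h^k]\le2\rho^k/\kappa$ for every $h$. Since $k\ge n/m-1$, Lemma~\ref{lemma:coupling} gives
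\[
\bar Q\le\frac{8\rho^k}{\delta\nu}\le\frac{32}{p\,\delta^{3/2}}\,\rho^{n/m}.
\]
As $D\le\ln(1/\delta)$, we have $mD\le6\ln(1/\delta)+2\ln(144/p)$, and so $\rho^{n/m}\le e^{-\chi nD}$. For $\delta\le1/2$ we get $1/\chi\le24+8\log_2288<90$.
\end{proof}

\subsection{Lower bounds when $R<(1-\eta)Z$}

In Lemma~\ref{lemma:key}, let $w\to0$ and $\alpha\downarrow\Phi_n$, and pass to a limit of the polynomials. Since $\bar r=as$ and $1-az\ge\epsilon$, we obtain a coin polynomial $P(z)=\E[f(B_1,\dots,B_n)]$ such that $F(z)=s-zP(z)$ satisfies
\begin{equation}
|F(z)|\le\Psi_n:=\frac{3\Phi_n}{a\epsilon}\qquad\text{for all }z\in[p,1].
\label{eq:small}
\end{equation}
This step is also valid when $r=1-\eta$. Put $N=n+1$. Then $F(z)=\E[s-B_Nf(B_1,\dots,B_n)]$. Conditioning on the number $j$ of zeros among $B_1,\dots,B_N$ gives
\begin{equation}
F(z)=\sum_{j=0}^N\psi_j\binom Nj(1-z)^jz^{N-j},\qquad\text{with }\ \frac jN-u\le\psi_j\le s .
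\label{eq:bernstein}
\end{equation}

\begin{lemma}
$\limsup_n\frac1n\ln(1/\Phi_n)\le D+\ln6$.
\label{lemma:lower1}
\end{lemma}
\begin{proof}
By~\eqref{eq:small}, the polynomial
\[
W(y)=(p+\delta y)^NF\Bigl(\frac p{p+\delta y}\Bigr)=\sum_{j=0}^N\psi_j\binom Nj\delta^jp^{N-j}y^j
\]
has modulus at most $\Psi_n$ on $[0,1]$. Bernstein's lemma states that a polynomial of degree at most $N$ with modulus at most $1$ on $[-1,1]$ has modulus at most $\varrho^N$ on and inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. The map $y\mapsto2y-1$ sends the unit disc into this region for $\varrho=3+\sqrt8<6$. By Cauchy's estimate, every coefficient of $W$ is therefore at most $6^N\Psi_n$.

Take $j=\lceil uN\rceil+1$, which is at most $N$ for large $n$. Then $\psi_j\ge1/N$, and $\binom Nj\delta^jp^{N-j}=e^{-ND-o(N)}$ by Stirling's formula. Hence $\Psi_n\ge6^{-N}e^{-ND-o(N)}$.
\end{proof}

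Near the threshold $D$ is small, and the term $\ln6$ is too large. The next lemma replaces it by a constant factor.

\begin{lemma}
$\limsup_n\frac1n\ln(1/\Phi_n)\le360D$.
\label{lemma:lower2}
\end{lemma}
\begin{proof}
Let $G(\zeta)=F(\cos^2\zeta)$ for complex $\zeta$. We have $|\psi_j|\le1$ and $|\cos\zeta|^2+|\sin\zeta|^2=\cosh(2\operatorname{Im}\zeta)$, so~\eqref{eq:bernstein} gives
\[
|G(\zeta)|\le\exp\bigl(2N(\operatorname{Im}\zeta)^2\bigr).
\]
Let $\theta_0=\arcsin\sqrt\delta$ and $\theta_1=\arcsin\sqrt u$, and fix $\theta\in(\theta_1,\pi/2)$. By~\eqref{eq:small}, $|G|\le\Psi_n$ on $[-\theta_0,\theta_0]$. Since $P\le1$ on $[0,1]$, we also have $G(\theta)\ge s-\cos^2\theta>0$.

Put $t=\theta-\theta_0$ and $l=\min(\theta_0,t)$, and define $\tau>0$ by $\cosh\tau=1+t/l=\max(2,\theta/\theta_0)$. The map $\zeta(\xi)=\theta_0-l+\frac l2(\xi+1/\xi)$ sends the unit circle into $[-\theta_0,\theta_0]$ and sends $e^\tau$ to $\theta$. On the circle $|\xi|=e^{\tau+1}$,
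\[
|\operatorname{Im}\zeta|\le l\sinh(\tau+1)\le e\,l\cosh\tau\le2et,
\]
so $\ln|G(\zeta(\xi))|\le60Nt^2$ there. By Hadamard's three-circles theorem, $\ln\max_{|\xi|=e^v}|G(\zeta(\xi))|$ is convex in $v$. Applying this at $v=0,\tau,\tau+1$ gives
\[
(\tau+1)\ln(s-\cos^2\theta)\le\ln\Psi_n+60Nt^2\tau .
\]
The left side does not depend on $n$, so the limit superior in the lemma is at most $60t^2\tau$. By continuity we may now take $\theta=\theta_1$ in this bound.

It remains to show that $t^2\tau\le6D$. Let $L=\ln(\theta_1/\theta_0)$. Substituting $y=\sin^2v$,
\[
D=\int_\delta^u\frac{u-y}{y(1-y)}\,dy
=2\int_{\theta_0}^{\theta_1}\frac{\sin(\theta_1+v)\sin(\theta_1-v)}{\sin v\cos v}\,dv
\ge\frac{8\theta_1}{\pi^2}\int_{\theta_0}^{\theta_1}\frac{\theta_1-v}v\,dv
\ge\frac4{\pi^2}\,\theta_1tL .
\]
The first inequality uses $\sin(\theta_1+v)\ge\sin\theta_1\cos v$ and $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. The second is Chebyshev's integral inequality for the decreasing functions $\theta_1-v$ and $1/v$. Now $\theta_1L\ge t$ and $\theta_1\ge t$, so both $t^2$ and $t^2L$ are at most $\pi^2D/4$. Since $\tau\le\ln(2\cosh\tau)\le\ln4+L$, we get $t^2\tau\le(1+\ln4)\pi^2D/4\le6D$.
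\end{proof}

\subsection{When $R=(1-\eta)Z$}
\label{sect:critical}

\begin{lemma}
If $r=1-\eta$, then $\Phi_n=n^{-1/2+o(1)}$.
\label{lemma:critical}
\end{lemma}
\begin{proof}
Theorem~\ref{thm:limit} gives $\Phi_n\le2/\sqrt n$. For the lower bound, let $t=n^{-1/2}$, with $n$ so large that $t\le\delta$. Since $s=p$, inequality~\eqref{eq:small} at $z=p$ and at $z=p+t$ gives
\[
1-P(p)\le\Psi_n/p,\qquad 1-P(p+t)\ge t-\Psi_n .
\]
Fix an integer $k\ge2$. For $n$ coins of bias $p$, the likelihood ratio of bias $p+t$ to bias $p$ has $k$-th moment
\[
\bigl(p(1+t/p)^k+\delta(1-t/\delta)^k\bigr)^n=(1+O(t^2))^n=O(1).
\]
As $0\le1-f\le1$, H\"older's inequality gives $1-P(p+t)=O\bigl((1-P(p))^{1-1/k}\bigr)$. Hence $n^{-1/2}=O(\Psi_n^{1-1/k})$, and $k$ was arbitrary.
\end{proof}

\subsection{The rate of decay}

Lemmas~\ref{lemma:queue}--\ref{lemma:critical} combine into the following theorem.

\begin{theorem}
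If $R=(1-\eta)Z$, then $\Phi_n=n^{-1/2+o(1)}$. If $R<(1-\eta)Z$, then
\[
\max\Bigl\{\chi D,\ D-\ln\frac4u\Bigr\}
\le\liminf_{n\to\infty}\frac1n\ln\frac1{\Phi_n}
\le\limsup_{n\to\infty}\frac1n\ln\frac1{\Phi_n}
\le\min\{360D,\ D+\ln6\},
\]
where $\chi>0$ depends only on $\delta$, and $\chi\ge1/90$ for $\delta\le1/2$. The exponent on the left is achieved by the carry-over rule, which uses only censored observations and always has utilization at least $(1-\delta)R$. The bound on the right applies to all rules, whatever their utilization.
\label{thm:scarce}
\end{theorem}

For $\delta\le1/2$ the optimal exponent is thus $\Theta(D)$, with absolute constants, over the whole range $R<(1-\eta)Z$. For fixed $\epsilon$ and $r<1-\epsilon$, we have $D=u\ln(1/\delta)+O(1)$ as $\delta\to0$, so the optimal exponent is
\[
\Bigl(1-\frac{R}{(1-\epsilon)Z}\Bigr)\ln\frac1\delta+O(1).
\]
We have not determined the exact exponent for a fixed $\delta$, or the subpolynomial factor at the threshold.

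\end{document}
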